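\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\sens}{\operatorname{sens}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Diameter of Boolean Solution Graphs:\\
Exponents for Bounded Width and Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two solutions of a Boolean formula are adjacent in its solution graph if one variable flip turns one into the other. Gopalan et al.\ constructed 3-CNF-formulas with $n$ variables whose solution graph has a component of diameter at least $2^{n/2}$. Schwerdtfeger determined the finite sets $B$ of connectives for which $B$-formulas and $B$-circuits can have exponential diameter, again with a lower bound of order $2^{n/2}$.

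We ask how far this exponent can be raised. For fixed $k\ge3$ and large $n$, we show that the largest diameter of a $k$-CNF-formula is $2^{(1-1/k-\Theta(1/k^3))n}$, with absolute implied constants. For 3-CNF-formulas we reach $3^{n/3-o(n)}$. For every $B$ that allows exponential diameter, $B$-circuits of linear size reach $2^{n-o(n)}$, while $B$-formulas of linear size do so if and only if $B$ contains a function that is not unate.
\end{abstract}

\section{Introduction}

Suppose that one solution of a Boolean formula can be changed into another by flipping one variable at a time, with the formula satisfied throughout. How many flips may be needed? This is the question for the \emph{diameter} of the solution graph. The diameter is the worst-case length of a shortest answer to a reconfiguration problem, and it bounds from below the time that any single-flip process needs to cross a cluster of solutions.

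It is well understood when the diameter can be exponential. Gopalan, Kolaitis, Maneva and Papadimitriou \cite{gop} settled this for Boolean constraint satisfaction problems. Schwerdtfeger \cite{schw} settled it for formulas and circuits built from a fixed finite set $B$ of functions. The rate of growth has received less attention. All the exponential examples in \cite{schw} come from one family of 3-CNF-formulas in \cite{gop}, and they give a lower bound of order $2^{n/2}$ for $n$ variables.

If the description of the solution set may be arbitrarily complicated, the question becomes the snake-in-the-box problem of finding a longest induced path in the hypercube. The answer is then $\Theta(2^n)$ \cite{evd}; see \cite{taylor,gap} for recent work on the constant. These results do not address what simple formulas can do. We consider two kinds of simplicity: bounded clause width, and size linear in the number of variables.

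For $k$-CNF-formulas with fixed $k\ge3$ and large $n$, we prove that the largest diameter is
\[
2^{\left(1-\frac1k-\Theta\left(\frac1{k^3}\right)\right)n}
\]
(Theorem~\ref{thm:cnf}). For comparison, a $k$-CNF-formula can have $2^{(1-1/k)n}$ isolated solutions when $k$ divides $n$, and never more \cite{ppz}. So lining solutions up along a shortest path costs a further exponential factor, and we determine the order of this loss. For $k=3$, our construction raises the base of the lower bound from $\sqrt2\approx1.414$ to $\sqrt[3]{3}\approx1.442$, using only $O(n)$ clauses.

For every $B$ on the exponential side of Schwerdtfeger's dichotomy, the same construction improves $2^{n/2}$ to $2^{n-o(n)}$, with $B$-circuits of size $O(n)$ and $B$-formulas of size $O(n\log n)$. For formulas of linear size a second dichotomy appears: they reach $2^{n-o(n)}$ exactly if some function in $B$ is not unate (Theorem~\ref{thm:lin}). Unlike the first dichotomy, this one distinguishes formulas from circuits, and it distinguishes different bases of the same clone.

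We use the following terminology.

\begin{defn}
Let $\phi$ be a formula or circuit over the variables $x_1,\dots,x_n$, not all of which need to occur. Its \emph{solution graph} $G(\phi)$ has the satisfying assignments $\bv a\in\{0,1\}^n$ as vertices, two of them being adjacent if their Hamming distance is~1. We write $\deg(\bv a)$ for the degree of $\bv a$ in $G(\phi)$, and call $\bv a$ \emph{isolated} if $\deg(\bv a)=0$. The \emph{diameter} of $\phi$ is the largest distance in $G(\phi)$ between two vertices of the same component.

The number of ones in $\bv a$ is $|\bv a|$, and $\bv a$ is \emph{even} or \emph{odd} according to the parity of $|\bv a|$. The symbol $\log$ denotes the logarithm to base~2.
\end{defn}

Adding an unused variable does not decrease the diameter, so for lower bounds it is enough to use at most $n$ variables.

\section{Known Bounds for CNF-Formulas}

A \emph{$k$-CNF-formula} is a conjunction of clauses with at most $k$ literals each. The lower bound mentioned above is the following.

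\begin{lem}[{\cite[Lemma 3.7]{gop}}]
For even $n$, there is a 3-CNF-formula with $n$ variables and $O(n^2)$ clauses whose solution graph is a path of length at least $2^{n/2}$.
\end{lem}

We know of no published improvement of this exponent for formulas of bounded width. In the other direction, the solutions of a $k$-CNF-formula can be covered by $2^{n-\Omega(n/k)}$ subcubes of solutions \cite{mrw}, which bounds the diameter by $n+1$ times that number. Makino, Tamaki and Yamamoto \cite{mty} decide the connectivity of $k$-CNF-formulas in time $(2-\varepsilon_k)^n$. For Horn formulas, Horiyama et al.\ \cite{horn} improve on this by listing locally minimal solutions with the method of Paturi, Pudl\'ak and Zane. That method is also our starting point.

\begin{defn}
Let $\bv a$ be a solution of a CNF-formula. A clause is \emph{critical} for the variable $x$ at $\bv a$ if it becomes false when $x$ is flipped in $\bv a$. For a linear order $\pi$ of the variables, let $f_\pi(\bv a)$ be the number of variables that come first among the variables of one of their critical clauses at $\bv a$.
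\end{defn}

\begin{lem}[\cite{ppz}]\label{lem:ppz}
For every CNF-formula with $n$ variables and every order $\pi$, we have $\sum_{\bv a}2^{f_\pi(\bv a)}\le 2^n$, where $\bv a$ ranges over the solutions.
\end{lem}

To see this, assign the variables from last to first. If some clause has been reduced to a single literal of the current variable, satisfy one such clause; otherwise toss a fair coin. A solution $\bv a$ is then produced with probability at least $2^{f_\pi(\bv a)-n}$.

For an isolated solution of a $k$-CNF-formula and a random order, $\E f_\pi(\bv a)\ge n/k$. By Jensen's inequality, there are at most $2^{(1-1/k)n}$ isolated solutions. Parity constraints on disjoint blocks of $k$ variables attain this bound.

\section{Circuits, Formulas, and Unate Bases}\label{sec:bases}

Fix a finite set $B$ of Boolean functions. A \emph{$B$-circuit} is a circuit whose gates compute functions from $B$, and a \emph{$B$-formula} is a term built from variables and functions from $B$. The \emph{size} is the number of nodes of the circuit or of the term tree. Both define exactly the functions of the \emph{clone} $[B]$, the closure of $B$ and the projections under composition. We call $B$ a \emph{base} of $[B]$.

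From Post's lattice of all clones \cite{post} we need the following.
\begin{itemize}
\item $\mathsf M$ and $\mathsf L$ consist of the monotone and the affine functions, respectively.
\item $\mathsf D$ consists of the self-dual functions, those with $f(\overline{\bv x})=\overline{f(\bv x)}$.
\item For $c\in\{0,1\}$, $\mathsf R_c$ consists of the functions with $f(c,\dots,c)=c$. We put $\mathsf R_2=\mathsf R_0\cap\mathsf R_1$.
\item For $c\in\{0,1\}$, $\mathsf S_c$ consists of the functions for which all vectors in $f^{-1}(c)$ have the value $c$ in a common position. For $j\ge2$, $\mathsf S_0^j$ consists of those for which any $j$ or fewer vectors in $f^{-1}(0)$ have a 0 in a common position.
\item $\mathsf S_{12}=\mathsf S_1\cap\mathsf R_2$, $\ \mathsf D_1=\mathsf D\cap\mathsf R_2$, and $\mathsf S_{02}^j=\mathsf S_0^j\cap\mathsf R_2$.
\end{itemize}

Call $B$ \emph{hard} if it is contained in none of $\mathsf M$, $\mathsf L$, $\mathsf S_0$. By Post's classification, $B$ is hard iff $[B]$ includes $\mathsf S_{12}$, $\mathsf D_1$, or $\mathsf S_{02}^j$ for some $j\ge 2$. Schwerdtfeger \cite{schw} proved that for hard $B$ the connectivity problems are PSPACE-complete and $[B]$ contains functions of diameter $\Omega(2^{n/2})$. For all other $B$, the problems are in P and the diameter is $O(n)$.

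A function is \emph{unate} if in each argument it is either monotone increasing or monotone decreasing. This property is known to matter for formula size. Chockler and Zwick \cite{cz} showed that formulas over a finite complete base have shrinkage exponent greater than 1 iff all functions of the base are unate.

\section{The Exponent for $k$-CNF-Formulas}

\begin{thm}\label{thm:cnf}
Let $k\ge3$ be fixed.
\begin{enumerate}
\item There are $k$-CNF-formulas with $n$ variables, $O(n)$ clauses, and diameter at least
\[
2^{\left(1-\frac1k-\frac{64}{k^3}\right)n-O(n/\log n)}.
\]
For $k=3$, there are such formulas with diameter at least $3^{n/3-O(n/\log n)}$.
\item Every $k$-CNF-formula with $n$ variables has diameter less than
\[
(2n+1)\,2^{\left(1-\frac1k-\frac{10^{-7}}{k^3}\right)n}.
\]
\end{enumerate}
\end{thm}

The two parts are proved in the next two subsections. We have not optimized the constants.

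\subsection{The Lower Bound}

We build a counter. Each digit is stored in a block of variables, where it is held in place by a constraint that can be switched off. The mechanism that changes a digit is expensive, but one copy of it serves all blocks.

\begin{defn}
An \emph{$(m,N)$-digit}, $N\ge3$, consists of two formulas $P,Q$ over the same $m$ variables and distinct vectors $\bv u_0,\dots,\bv u_{N-1}$ that are isolated solutions of $P\wedge Q$ and lie in one component of $G(P)$.
\end{defn}

\begin{lem}\label{lem:counter}
For every $(m,N)$-digit and every $p\ge1$, there is a formula
\[
\Phi=\chi\wedge\bigwedge_{i=1}^p\Big(P(\bv x_i)\wedge\big(o_i\vee Q(\bv x_i)\big)\Big)
\]
with $p(m+4)+O(4^m)$ variables and diameter at least $(N-1)^p$. Here the $\bv x_i$ are disjoint blocks of $m$ variables, the $o_i$ are further variables, and $\chi$ is a 3-CNF-formula with $O(pm+m4^m)$ clauses. The implied constants are absolute.
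\end{lem}

\begin{proof}
\emph{Step 1: The formula.}
For $0\le d\le N-2$, choose a shortest path from $\bv u_d$ to $\bv u_{d+1}$ in $G(P)$. List $\{\bv u_0\}$, then the edges of the first path in order, then $\{\bv u_1\}$, then the edges of the second path, and so on up to $\{\bv u_{N-1}\}$. This gives a sequence $C_1,\dots,C_\ell$ of subcubes with $\ell\le N2^m\le4^m$. They consist of solutions of $P$, and consecutive ones intersect. Let $\tau_d$ be the index of the entry $\{\bv u_d\}$. Then $\tau_0=1$, $\tau_{N-1}=\ell$, and $\tau_{d+1}\ge\tau_d+2$. Put $\bv v^0=\bv u_{N-1}$ and $\bv v^1=\bv u_0$.

Besides $\bv x_i=(x_{i1},\dots,x_{im})$, block $i$ has four variables $o_i,o_i',z_i^0,z_i^1$. The shared variables are
\[
t_1,\dots,t_{\ell-1},\qquad s_1,\dots,s_\ell,\qquad r_1^0,r_1^1,\dots,r_m^0,r_m^1,\qquad b^0,b^1 .
\]
We read $t_0$ as the constant 1 and $t_\ell$ as the constant 0. Let $\chi$ be the conjunction of the following implications, for all $i\le p$, $j\le m$, $1\le q\le\ell$ and $c,e\in\{0,1\}$:
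\begin{align}
&t_q\to t_{q-1}, && t_{q-1}\wedge\overline{t_q}\to s_q;\label{c1}\\
&s_q\to r_j^c\ \text{ if $C_q$ fixes position $j$ to $c$}, && o_i\wedge r_j^c\to(x_{ij}=c);\label{c2}\\
&s_q\to b^{\,d\bmod2}\ \text{ if }\tau_d<q<\tau_{d+1}, && b^e\to(o_i=o_i');\label{c3}\\
&b^e\wedge o_i\to z_i^e, && z_i^e\to z_{i-1}^e\wedge\overline{o_{i-1}}\wedge(\bv x_{i-1}=\bv v^e)\ \text{ if }i\ge2.\label{c4}
\end{align}
These translate into clauses with at most three literals, and the numbers of variables and clauses are as claimed.

In a solution, call block $i$ \emph{open} if $o_i=1$ and \emph{closed} otherwise. By \eqref{c1}, there is a unique $q$ with $t_{q-1}=1$ and $t_q=0$, which we call the \emph{phase}, and $s_q=1$. Hence every solution with phase $q$ has two properties.
\begin{itemize}
\item[(a)] If block $i$ is open, then $\bv x_i\in C_q$.
\item[(b)] If $\tau_d<q<\tau_{d+1}$, then $o_i=o_i'$ for all $i$. If moreover block $i$ is open, then the blocks $1,\dots,i-1$ are closed and hold $\bv v^{d\bmod 2}$.
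\end{itemize}
The second part of (b) is the familiar rule of the Towers of Hanoi with three pegs in a row, extended to $N$ values.

\emph{Step 2: The counter can run.}
Call a solution with phase $q$ \emph{tidy} if, among the variables $s,r,b$, only $s_q$ and those it implies by \eqref{c2} and \eqref{c3} are 1. Call it \emph{at rest} if it is tidy, its phase is 1, all variables $o,o',z$ are 0, and each block holds one of the $\bv u_d$. Every choice of these contents gives exactly one solution at rest.

To \emph{shift} a tidy solution from phase $q$ to $q'=q\pm1$, switch on the variables $r,b$ implied by $s_{q'}$, switch on $s_{q'}$, flip $t_{\min(q,q')}$, switch off $s_q$, and switch off the variables $r,b$ that are no longer implied. Inspection of \eqref{c1}--\eqref{c4} shows that a shift passes only through solutions in each of two situations:
\begin{itemize}
\item all variables $o,o'$ are 0;
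\item $o_i=o_i'=1$ for one $i$, all other $o,o'$ are 0, $\bv x_i\in C_q\cap C_{q'}$, and for some $d$ we have $q,q'\in[\tau_d,\tau_{d+1}]$ and $z_i^{d\bmod2}=1$.
\end{itemize}

Take a solution at rest in which block $i$ holds $\bv u_d$, $d\le N-2$, and all lower blocks hold $\bv v^e$, where $e=d\bmod2$. Shift to phase $\tau_d$. Now $b^0=b^1=0$, and we can switch on $z_1^e,\dots,z_i^e,o_i,o_i'$ in this order. Next, alternately shift to the following phase and move $\bv x_i$ along the edge belonging to that phase, until the phase is $\tau_{d+1}$ and $\bv x_i=\bv u_{d+1}$. Finally, switch off $o_i',o_i,z_i^e,\dots,z_1^e$ and shift back to phase~1. We are at rest again, and the only change is that block $i$ holds $\bv u_{d+1}$.

By induction on $i$, any two solutions at rest that agree on the blocks above $i$ are connected: before each change of block $i$, the induction hypothesis lets us give the lower blocks the required contents. Thus all solutions at rest lie in one component $K$.

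\emph{Step 3: There are no shortcuts.}
By (b), an edge of $G(\Phi)$ can flip $o_i$ only if the phase is some $\tau_d$, and then $\bv x_i=\bv u_d$ by (a). No edge changes the content of a closed block holding some $\bv u_d$, since $\bv u_d$ is isolated in $G(P\wedge Q)$. So throughout $K$, every closed block holds one of the $\bv u_d$.

For a solution in $K$, define the \emph{position} of a block to be the phase if the block is open, and to be $\tau_d$ if it is closed and holds $\bv u_d$. Opening or closing a block preserves its position. Hence the position changes by at most 1 along any edge.

Let $T_i$ be the least length of a path in $K$ that starts with the blocks $1,\dots,i$ closed and holding $\bv u_0$, and ends with them closed and holding $\bv u_{N-1}$. On such a path the position of block $i$ goes from 1 to $\ell$. In particular, $T_1\ge N-1$.

For $i\ge2$ and $0\le d\le N-2$, let $\bv a_d$ be the first solution on the path in which block $i$ has position $\tau_d+1$. These solutions occur in the order of their indices. In $\bv a_d$, block $i$ is open, so by (b) all lower blocks are closed and hold $\bv v^{d\bmod2}$. At the start they hold $\bv v^1$. The start and $\bv a_0,\dots,\bv a_{N-2}$ therefore delimit $N-1$ segments of length at least $T_{i-1}$ each. Thus $T_p\ge(N-1)^p$.
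\end{proof}

\begin{lem}\label{lem:power}
Fix an $(m_0,N_0)$-digit in which $P$ is a $k$-CNF-formula and $Q$ is a $(k-1)$-CNF-formula, $k\ge3$. Then there are $k$-CNF-formulas with $n$ variables, $O(n)$ clauses, and diameter at least $N_0^{\,n/m_0-O(n/\log n)}$.
\end{lem}

\begin{proof}
Let $j=\lfloor(\log n)/(4m_0)\rfloor$. Taking the conjunction of $j$ copies of $P$, and of $Q$, on disjoint variables gives an $(m,N)$-digit with $m=jm_0$ and $N=N_0^j$, since the solution graphs are Cartesian products. As $4^m\le\sqrt n$, we can apply Lemma~\ref{lem:counter} with $p=(n-O(\sqrt n))/(m+4)$. Adding the literal $o_i$ to each clause of $Q(\bv x_i)$ turns $\Phi$ into a $k$-CNF-formula with $O(n)$ clauses. The logarithm of its diameter is at least
\[
p\,(j\log N_0-1)=\frac{n}{m_0}\log N_0-O(n/\log n).\qedhere
\]
\end{proof}

The parity of $k$ variables cannot serve as $Q$, because its clauses leave no room for the literal $o_i$. We show that it is enough to give up an $O(1/k^2)$ fraction of its solutions.

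\begin{lem}\label{lem:digit}
There is a $(k,N)$-digit with a $k$-CNF-formula $P$ and a $(k-1)$-CNF-formula $Q$, where $N=3$ if $k=3$, and $N\ge2^{k-1-64/k^2}$ if $k\ge6$.
\end{lem}

\begin{proof}
Let $R\subseteq\{0,1\}^k$ be a set of even vectors, and let $\Gamma(R)$ be the set of their neighbors in the hypercube. Let $P_R$ exclude the odd vectors outside $\Gamma(R)$, with one $k$-clause each. Let $Q_R$ exclude $R\cup\Gamma(R)$. This set is a union of edges, and a $(k-1)$-clause excludes an edge. The solutions of $P_R\wedge Q_R$ are the even vectors outside $R$, and all are isolated. So we have a digit with $N=2^{k-1}-|R|$ as soon as $G(P_R)$ is connected.

For $k=3$, take $R=\{000\}$. Then $G(P_R)$ is the cube without the vertex $111$, which is connected.

Let $k\ge6$. For each length $j\geq 1$, take the longest Hamming code of length at most $j$ and extend its words in all possible ways. The resulting subset of $\{0,1\}^j$ has covering radius 1 and density $2^{-\lfloor\log(j+1)\rfloor}\le2/(j+2)$. The product of these sets for the lengths $\lfloor(k-1)/2\rfloor$ and $\lceil(k-1)/2\rceil$ has covering radius at most 2 and density at most $16/(k+2)^2$. Appending a parity bit, we get a set $R_0$ of even vectors such that $|R_0|\le2^{k-1}\cdot16/(k+2)^2$ and every even vector is within distance 2 of $R_0$.

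Each component of $G(P_{R_0})$ contains an element of $R_0$. Start with $R=R_0$. As long as $G(P_R)$ is disconnected, there are two even vectors at distance 2 in different components. Adding one of them to $R$ merges these components and creates no new one. We end with a connected graph and $|R|\le2|R_0|\le\delta2^{k-1}$, where $\delta=32/(k+2)^2\le1/2$. Since $1-\delta\ge2^{-2\delta}$ for $0\le\delta\le1/2$, the bound on $N$ follows.
\end{proof}

Lemmas~\ref{lem:power} and~\ref{lem:digit} give part 1 of Theorem~\ref{thm:cnf}. For $k\le5$, note that the general bound is weaker than the one for 3-CNF-formulas.

\subsection{The Upper Bound}

We first bound the diameter by a weighted count of solutions. Descent to locally minimal solutions was used in \cite{gop}; here we choose the direction of descent at random.

\begin{prop}\label{pro:weight}
If a component $K$ of an induced subgraph of the $n$-dimensional hypercube has diameter $D$, then
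\[
D+1\le(2n+1)\sum_{\bv a\in K}2^{-\deg(\bv a)}.
\]
\end{prop}

\begin{proof}
For $\bv z\in\{0,1\}^n$, call $\bv a\in K$ \emph{$\bv z$-minimal} if no neighbor of $\bv a$ in $K$ is closer to $\bv z$ in Hamming distance. From every vertex of $K$ we reach a $\bv z$-minimal one in at most $n$ steps. At most $2n+1$ vertices of a shortest path lie within $n$ steps of any given vertex. So for each $\bv z$, at least $(D+1)/(2n+1)$ vertices are $\bv z$-minimal. For uniformly random $\bv z$, a vertex $\bv a$ is $\bv z$-minimal with probability $2^{-\deg(\bv a)}$. Taking expectations finishes the proof.
\end{proof}

Together with Lemma~\ref{lem:ppz} and Jensen's inequality, this would give the exponent $1-1/k$. To go below it, note that Jensen's inequality is tight for parity blocks because the $k$ variables of a block all have their critical clauses inside the block. Such variables can never be flipped. The next lemma shows that, in the absence of such blocks, Jensen's inequality always loses an exponential factor. The hypothesis resembles the exclusion of cliques in Brooks' theorem.

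\begin{lem}\label{lem:moment}
Let $X\subseteq V$ be finite sets, and for each $x\in X$ let $U_x\subseteq V$ be a set of size $k$ containing $x$. Suppose that there is no set $U\subseteq X$ of size $k$ with $U_x=U$ for all $x\in U$. Order $V$ uniformly at random, and let $F$ be the number of $x\in X$ that come first in $U_x$. Then
\[
\E\,2^F\ge2^{\left(\frac1k+\frac{10^{-7}}{k^3}\right)|X|}.
\]
\end{lem}

The proof compares the uniform order with a biased one. Scheder \cite{scheder} used a comparison of this kind to improve on Jensen's inequality in the analysis of the PPSZ algorithm. We choose the bias adaptively while the order is being revealed.

\begin{proof}
For $v\in V$ and $A\subseteq V$, put
\begin{gather*}
I_v=\{x\in X: v\in U_x\},\qquad \mu_v=|I_v|/k,\qquad X(A)=\{x\in X:U_x\cap A=\emptyset\},\\
\Delta_v(A)=\mathbf 1[v\in X(A)]-\tfrac1k\,|I_v\cap X(A)|.
\end{gather*}
If $A$ is the initial segment of the order revealed so far, then $\Delta_v(A)$ is the change in the conditional expectation of $F$ when $v$ comes next. Since $|U_x|=k$ for all $x$,
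\begin{equation}\label{eq:zero}
\sum_{v\in V}\Delta_v(A)=0 .
\end{equation}
Call $v$ \emph{regular} if $|\Delta_v(A)|<1/3$ for all $A$ with $|A|\le1$, and \emph{irregular} otherwise.

\emph{Step 1: Every $U_x$ contains an irregular element.}
For $y\in X$ and $w\in V$ we have $\Delta_y(\emptyset)=1-\mu_y$ and $\Delta_y(\{w\})=\mathbf 1[w\notin U_y]-|I_y\setminus I_w|/k$. So a regular $y\in X$ satisfies
\begin{equation}\label{eq:reg}
|I_y|>\tfrac{2k}3,\qquad
|I_y\setminus I_w|<\tfrac k3\ \text{ for }w\in U_y,\qquad
|I_y\setminus I_w|>\tfrac{2k}3\ \text{ for }w\notin U_y .
\end{equation}
Suppose that all elements of $U_x$ are regular, and let $y\in U_x$. By \eqref{eq:reg} for $x$, we have $|I_y|\ge|I_x|-|I_x\setminus I_y|>k/3$. If $y\notin X$, this gives $\Delta_y(\emptyset)<-1/3$, which is impossible. So $y\in X$. For $w\in U_y$ we now get
\[
|I_x\setminus I_w|\le|I_x\setminus I_y|+|I_y\setminus I_w|<2k/3,
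\]
and hence $w\in U_x$. Thus $U_y=U_x$ for all $y\in U_x$, contrary to the hypothesis. Counting the pairs $(x,v)$ with $v\in U_x$ irregular, we conclude that
\begin{equation}\label{eq:irr}
\sum_{v\text{ irregular}}\mu_v\ge|X|/k .
\end{equation}

\emph{Step 2: A recursion for the loss in Jensen's inequality.}
Let $F_A$ be the number of $x\in X(A)$ that come first in $U_x$, and let
\[
h(A)=\ln\E\,2^{F_A-|X(A)|/k}.
\]
By Jensen's inequality, $h(A)\ge0$. It suffices to show $h(\emptyset)\ge10^{-7}|X|/k^3$.

Write $A+v$ for $A\cup\{v\}$. If $v$ is the first element of $V$, then $F_A=\mathbf 1[v\in X(A)]+F_{A+v}$, and $F_{A+v}$ depends only on the order of $V\setminus\{v\}$. Also $|X(A)|=|X(A+v)|+|I_v\cap X(A)|$. Conditioning on the first element thus gives
\[
\sum_{v\in V}(e^{y_v}-1)=0,\qquad\text{where }\ y_v=\Delta_v(A)\ln2+h(A+v)-h(A).
\]
For all real $y$ and $\rho>0$, we have $e^y\ge\rho(1+y-\ln\rho)$ and $\ln\rho\le\rho-1$, so that $e^y-1\ge\rho y-(\rho-1)^2$. We apply this to each $y_v$ with
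\[
\rho_v(A)=\begin{cases}1+\frac1{21}\sgn\Delta_v(A)&\text{if }|\Delta_v(A)|>\frac1{14},\\[2pt] 1&\text{otherwise.}\end{cases}
\]
Using \eqref{eq:zero} and $\ln2>2/3$, and writing $a_+=\max(a,0)$, we obtain
\begin{align}
\sum_v\rho_v(A)\big(h(A)-h(A+v)\big)
&\ge\sum_v\Big((\rho_v(A)-1)\Delta_v(A)\ln2-(\rho_v(A)-1)^2\Big)\notag\\
&\ge\frac1{441}\sum_v\big(14|\Delta_v(A)|-1\big)_+ .\label{eq:drift}
\end{align}

\emph{Step 3: Following the biased order.}
Give each $v\in V$ an independent Poisson clock of rate 2, and give each ring an independent mark, uniform in $[0,2]$. Define a growing set $A_t$ by starting from $A_0=\emptyset$ and adding $v$ to the current set $A$ when the clock of $v$ rings with a mark at most $\rho_v(A)$. This is a finite Markov chain that moves from $A$ to $A+v$ at rate $\rho_v(A)$. Hence $-\frac{d}{dt}\E\,h(A_t)$ is the expectation of the left side of \eqref{eq:drift} at $A=A_t$. We integrate up to $T=1/(28k)$ and use $h\ge0$:
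\begin{equation}\label{eq:int}
h(\emptyset)\ge\frac1{441}\sum_v\int_0^T\E\big(14|\Delta_v(A_t)|-1\big)_+\,dt .
\end{equation}

Fix an irregular $v$ and $0<t\le T$. Among the sets with at most one element, let $A^*$ maximize $|\Delta_v(A^*)|$. The maximum is at least $1/3$. It is also at least $|\Delta_v(\emptyset)|\ge\mu_v-1$. Therefore
\[
|\Delta_v(A^*)|\ge\tfrac67\cdot\tfrac13+\tfrac17(\mu_v-1)=\tfrac17(1+\mu_v).
\]
Let $\mathcal E$ be the event that the element of $A^*$, if there is one, has had a ring with mark at most $1/2$ by time $t$. Then $\Pr[\mathcal E]\ge1-e^{-t/2}\ge t/3$. On $\mathcal E$ we have $A^*\subseteq A_t$, so $X(A_t)\subseteq X(A^*)$.

An element $x\in X(A^*)$ can be missing from $X(A_t)$ only if one of the $k$ clocks in $U_x$ has rung. These clocks are independent of $\mathcal E$, because $U_x\cap A^*=\emptyset$. So this has conditional probability at most $2kt\le1/14$. Now $\Delta_v(A)$ is a linear combination of the indicators $\mathbf 1[x\in X(A)]$, with coefficients of total absolute value at most $1+\mu_v$. It follows that
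\[
\E\big[\,|\Delta_v(A_t)|\ \big|\ \mathcal E\,\big]\ge\Big(\frac17-\frac1{14}\Big)(1+\mu_v)=\frac{1+\mu_v}{14}.
\]
Thus the integrand for $v$ in \eqref{eq:int} is at least $\mu_vt/3$. With \eqref{eq:irr}, we get
\[
h(\emptyset)\ge\frac1{441}\cdot\frac{|X|}k\cdot\frac{T^2}6=\frac{|X|}{2074464\,k^3}\ge\frac{10^{-7}|X|}{k^3}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:weight}
Every component $K$ of the solution graph of a $k$-CNF-formula with $n$ variables, $k\ge3$, satisfies
\[
\sum_{\bv a\in K}2^{-\deg(\bv a)}\le2^{\left(1-\frac1k-\frac{10^{-7}}{k^3}\right)n}.
\]
\end{lem}

\begin{proof}
This is clear if $|K|=1$. Otherwise, substitute their values for all variables that are constant on $K$. The graph $K$ is unchanged and remains a component, and the claimed bound increases with $n$. So we may assume that no variable is constant on $K$. Let $X$ be the set of variables.

Fix $\bv a\in K$. If $x\in X$ has a critical clause at $\bv a$, choose one and let $U_x$ be its set of variables. For each of the remaining $\deg(\bv a)$ variables, let $U_x=\{x\}$. Then fill each $U_x$ up to size $k$ with new elements outside $X$, and let $V$ be the union of these sets.

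Suppose that a $k$-set $U\subseteq X$ has $U_x=U$ for all $x\in U$. Then each $x\in U$ has a critical clause at $\bv a$ with all variables in $U$. On any path from $\bv a$, the first flip of a variable in $U$ would falsify such a clause. So the variables in $U$ are constant on $K$, a contradiction.

Hence Lemma~\ref{lem:moment} applies. If $\pi$ is the order induced on $X$, then $F\le f_\pi(\bv a)+\deg(\bv a)$. Thus, for a uniformly random $\pi$,
\[
\E\,2^{f_\pi(\bv a)}\ge2^{-\deg(\bv a)}\,2^{\left(\frac1k+\frac{10^{-7}}{k^3}\right)n}.
\]
By Lemma~\ref{lem:ppz}, the left sides sum to at most $2^n$ over $\bv a\in K$.
\end{proof}

Proposition~\ref{pro:weight} and Lemma~\ref{lem:weight} give part 2, and Theorem~\ref{thm:cnf} is proved.

\section{A Dichotomy for Formulas of Linear Size}

We now restrict the size instead of the width. In this section, implied constants may depend on~$B$.

\begin{thm}\label{thm:lin}
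Let $B$ be a finite set of Boolean functions contained in none of $\mathsf M$, $\mathsf L$, $\mathsf S_0$.
\begin{enumerate}
\item There are $B$-circuits of size $O(n)$, and $B$-formulas of size $O(n\log n)$, with $n$ variables and diameter $2^{n-O(n/\log n)}$.
\item If some function in $B$ is not unate, there are also $B$-formulas of size $O(n)$ with $n$ variables and diameter $2^{n-O(n/\log n)}$.
\item If all functions in $B$ are unate, there is a constant $\gamma\ge2$ with the following property. For every $c\ge\gamma$ and all sufficiently large $n$, the largest diameter of a $B$-formula with $n$ variables and size at most $cn$ lies between $2^{(1-\gamma/c)n}$ and $2^{(1-c^{-\gamma})n}$.
\end{enumerate}
\end{thm}

\subsection{The Lower Bounds}

First we dispose of constants. The functions used for this are variants of the transformations in \cite{schw}. They can be simpler here, since additional components do not harm a lower bound on the diameter.

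\begin{lem}\label{lem:const}
Let $B$ be hard. For every $(B\cup\{0,1\})$-formula $\psi$, there is a $B$-formula with $O(1)$ more variables, at most a constant times the size, and at least the same diameter. The same holds for circuits.
\end{lem}

\begin{proof}
Let $\bv c=10\cdots0$. We give a function $g(w,\bv y)\in[B]$ such that $g(w,\bv c)=w$, and $g(w,\bv c')=0$ for all neighbors $\bv c'$ of $\bv c$.
\begin{itemize}
\item If $[B]\supseteq\mathsf S_{12}$, let $\bv y$ have length 3 and $g=(w\wedge(\bv y=\bv c))\vee(\bv y=111)$. All solutions have $y_1=1$.
\item If $[B]\supseteq\mathsf D_1$, let $\bv y$ have length 5. Put $g=w$ if $\bv y\in\{\bv c,\overline{\bv c}\}$, and let $g$ be the majority of $\bv y$ otherwise. This function is self-dual.
\item If $[B]\supseteq\mathsf S_{02}^j$, let $\bv y$ have length $2j+1$ and $g=(w\wedge(\bv y=\bv c))\vee(|\bv y|\ge3)$. All non-solutions have $|\bv y|\le2$, so any $j$ of them share a 0.
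\end{itemize}
In each case also $g\in\mathsf R_2$, so $g\in[B]$.

Obtain $\psi'$ from $\psi$ by replacing the constant 1 with $y_1$ and the constant 0 with $y_2$. Substitute $\psi'$ for $w$ in a fixed $B$-formula for $g$. In the result, the solutions with $\bv y=\bv c$ form a copy of $G(\psi)$, and no edge leaves this copy.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:lin}]
By Lemma~\ref{lem:const} we may use constants. We recall some standard simulations. Fixing all but one argument of a non-monotone function in $B$ suitably gives negation. Next, take a non-affine function in $B$, and a smallest monomial of degree at least 2 in its polynomial over $\mathbb F_2$. Set the arguments outside this monomial to 0, and all but two of those inside to 1. The result is a non-affine binary function, which is a conjunction up to negations of the inputs and the output. So $\neg,\wedge,\vee$ have $(B\cup\{0,1\})$-formulas that use each argument once, and formulas over these connectives can be translated with a constant factor in size.

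In particular, the parity of $m$ variables has circuits of size $O(m)$ and formulas of size $O(m^2)$. If some $g\in B$ is not unate, say in its first argument, there are $\bv a,\bv b$ with $g(x,\bv a)=x$ and $g(x,\bv b)=\overline x$. Then $x\oplus y=g(x,\xi_1,\xi_2,\dots)$ for suitable $\xi_i\in\{0,1,y,\overline y\}$. This expression uses $x$ only once, so iterating it gives parity formulas of size $O(m)$.

For $m\ge3$, the formulas $P=1$ and $Q=x_1\oplus\dots\oplus x_m$ form an $(m,2^{m-1})$-digit. Suppose $4^m\le\sqrt n$, and apply Lemma~\ref{lem:counter} with $p=(n-O(\sqrt n))/(m+4)$. The logarithm of the diameter is at least
\[
p(m-2)=\Big(1-\frac6{m+4}\Big)n-O(\sqrt n).
\]
The size is $O(n)$ for circuits and $O(mn)$ for formulas. It is $O(n)$ for formulas too if $B$ contains a non-unate function. Taking $m=\lfloor\frac14\log n\rfloor$ proves parts 1 and 2. Taking $m=\lfloor c/\kappa\rfloor$, for a sufficiently large constant $\kappa$, proves the lower bound in part~3 for every sufficiently large $\gamma$.
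\end{proof}

\subsection{The Upper Bound for Unate Bases}

For a Boolean function $f$, let $H_f$ be the graph on $\{0,1\}^n$ consisting of the hypercube edges along which $f$ changes. The degree of $\bv a$ in $H_f$ is the \emph{sensitivity} $\sens(f,\bv a)$. For a solution $\bv a$, we have $\deg(\bv a)=n-\sens(f,\bv a)$. In view of Proposition~\ref{pro:weight}, we want to show that high sensitivity is exponentially rare.

We start with the average. The next lemma is a Khrapchenko-type bound in the spectral form of Koutsoupias \cite{kout}. Bounds of this kind are known for unate bases (see \cite{cz,serg}); we include a short proof of the version we need.

\begin{lem}\label{lem:avg}
For every $r\ge2$ there is a $\beta\in[\frac34,1)$ such that the following holds. If $f$ has a formula with $L$ occurrences of variables, built from constants and unate connectives of arity at most $r$, then the average of $\sens(f,\bv a)$ over all $\bv a$ is at most $L^\beta$.
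\end{lem}

\begin{proof}
Let $\lambda(f)$ be the largest eigenvalue of $H_f$. The largest eigenvalue of a graph is at least its average degree, is monotone under taking subgraphs, and is subadditive under unions. We show $\lambda(f)\le L^\beta$.

The number $\lambda(f)$ is the norm of the biadjacency matrix of $H_f$, with rows $f^{-1}(1)$ and columns $f^{-1}(0)$. Split the rows of the matrix for $f_1\vee f_2$ according to the value of $f_1$. The two parts are submatrices of the matrices for $f_1$ and $f_2$. Since negation preserves $\lambda$, we get
\begin{equation}\label{eq:andor}
\lambda(f_1\vee f_2)^2,\ \lambda(f_1\wedge f_2)^2\ \le\ \lambda(f_1)^2+\lambda(f_2)^2 .
\end{equation}

We use induction on the formula. Constants have $\lambda=0$ and variables have $\lambda=1$. Let $f=g(f_1,\dots,f_r)$, where we add unused constant arguments if necessary. Let the subformulas have $L_1\ge\dots\ge L_r$ occurrences of variables, with $L_1>0$, and put $\lambda_i=\lambda(f_i)$. We claim that
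\begin{equation}\label{eq:two}
\lambda(f)^2\le\lambda_1^2+2\Big(\sum_{i\ge2}\lambda_i\Big)^2
\qquad\text{and}\qquad
\lambda(f)\le\sqrt{\lambda_1^2+\lambda_2^2}+\sum_{i\ge3}\lambda_i .
\end{equation}

For the first inequality we may assume that $g$ is increasing in its first argument. Then $f=g(0,f_2,\dots,f_r)\vee(f_1\wedge g(1,f_2,\dots,f_r))$. Any function of $f_2,\dots,f_r$ has $\lambda\le\sum_{i\ge2}\lambda_i$, and \eqref{eq:andor} gives the inequality.

For the second, remove from $H_f$ the edges of $H_{f_3},\dots,H_{f_r}$. What remains is a vertex-disjoint union, over the values $\bv c$ of $(f_3,\dots,f_r)$, of subgraphs of $H_{g(f_1,f_2,\bv c)}$. A unate binary function is a constant, a literal, or a conjunction or disjunction of two literals, so \eqref{eq:andor} applies again.

Put $t_i=L_i/L_1$ and $\theta=1/(4r^4)$. If $t_2\le\theta$, then for any $\beta\ge3/4$ the first inequality in \eqref{eq:two} and the induction hypothesis give
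\[
\lambda(f)^2\le L_1^{2\beta}\big(1+2r^2t_2^{3/2}\big)\le L_1^{2\beta}(1+t_2)\le L^{2\beta}.
\]
Otherwise, by the second inequality it suffices that
\[
\sqrt{1+t_2^{2\beta}}+\sum_{i\ge3}t_i^\beta<\Big(1+\sum_{i\ge2}t_i\Big)^\beta
\]
for all $(t_2,\dots,t_r)\in[\theta,1]\times[0,1]^{r-2}$. This holds for $\beta=1$. By continuity and compactness, it holds for some $\beta\in[\frac34,1)$ depending only on $r$.
\end{proof}

To pass from the average to a tail bound, we cut the formula into small pieces, in the manner of Impagliazzo, Meka and Zuckerman \cite{imz}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lin}]
Let $r\ge2$ bound the arities in $B$, take $\beta$ from Lemma~\ref{lem:avg}, and put $\ell=\lceil(20rc)^{1/(1-\beta)}\rceil$. Let $f$ be defined by a $B$-formula of size at most $cn$, where $n$ is large.

\emph{Step 1: Cutting the formula.}
In the term tree, repeatedly mark a lowest node that still has at least $\ell$ variable leaves below it, and cut off its subtree. This marks at most $cn/\ell$ nodes, none of them a leaf. Their closure $S$ under lowest common ancestors has at most $2cn/\ell$ nodes.

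Deleting $S$ from the original tree leaves at most $r|S|+1$ connected pieces, each with fewer than $\ell$ variable leaves. For each piece, at most one node of $S$ has its parent in that piece, since the lowest common ancestor of two such nodes would lie in the piece. Substituting 0 and 1 for this node, if it exists, turns the piece into at most two formulas.

In total we get formulas $g_1,\dots,g_J$ with $J\le2(2rcn/\ell+1)\le5rcn/\ell$. Their values determine $f$, as one sees by evaluating the tree from the leaves upward. A variable with $d$ occurrences appears in at most $2d$ of them.

\emph{Step 2: Concentration.}
At most $n/4$ variables occur more than $4c$ times. Fix their values arbitrarily, and choose the other variables uniformly at random. Let $Y$ be the sum of the sensitivities of the $g_j$, regarded as functions of these other variables. A flip that changes $f$ changes some $g_j$, so $\sens(f,\bv a)\le n/4+Y$. By Lemma~\ref{lem:avg},
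\[
\E\,Y\le J\ell^\beta\le5rcn\,\ell^{\beta-1}\le n/4 .
\]
Each of the random variables appears in at most $8c$ of the $g_j$, so flipping it changes $Y$ by at most $b=8c\ell$. McDiarmid's inequality \cite{mcd} states that then $\Pr[Y\ge\E\,Y+u]\le\exp(-2u^2/(nb^2))$ for $u>0$. Take $u=n/4$ and average over the fixed values. We find that at most a fraction $\exp(-n/(512c^2\ell^2))$ of all vectors have sensitivity at least $3n/4$.

Every other solution has degree greater than $n/4$. By Proposition~\ref{pro:weight}, the diameter is at most
\[
(2n+1)\,2^n\Big(2^{-n/4}+e^{-n/(512c^2\ell^2)}\Big).
\]
Since $\ell$ is bounded by a polynomial in $c$, there is a $\gamma$, depending only on $r$, for which this is at most $2^{(1-c^{-\gamma})n}$ for every $c\ge2$ and all large $n$. The same is true for any larger $\gamma$, so one constant serves both bounds in part~3.
\end{proof}

\begin{rem}
Every hard clone has bases on both sides of this dichotomy. By Lemma~\ref{lem:const}, whose proof produces a function with $x_1\oplus x_2$ as a restriction, the clone contains a non-unate function, and this can be added to any base. On the other hand, the bases of the hard clones listed in \cite[Table~1]{schw} consist of unate functions, except for $\mathsf R_0$, $\mathsf R_1$ and $\mathsf R_2$. For these one can take $\{x\vee y,\ x\wedge\overline y\}$, $\{x\wedge y,\ x\vee\overline y\}$ and $\{x\vee y,\ x\wedge(y\vee\overline z)\}$, respectively.
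\end{rem}

\section{Future Directions}

Theorem~\ref{thm:cnf} determines the order of the loss against $1-1/k$, but not the exact exponent for any $k\ge3$. For 3-CNF-formulas, the optimal base is at least $\sqrt[3]3$ and strictly less than $\sqrt[3]4$. By Lemma~\ref{lem:power}, a single $(m,N)$-digit with a 3-CNF-formula $P$, a 2-CNF-formula $Q$ and $N>3^{m/3}$ would raise the lower bound, so a computer search may be worthwhile. For large $k$, the constant in the term of order $1/k^3$ is open.

For a hard unate base and size $cn$, the loss in the exponent lies between $c^{-O(1)}$ and $O(1/c)$. We do not know whether it is $\Theta(1/c)$ for the connectives $\wedge,\vee,\neg$, or how it varies with the base.

Finally, our constructions lose a factor $2^{O(n/\log n)}$ to the control variables. It would be interesting to know whether circuits of linear size can have diameter $\Omega(2^n)$, as unrestricted functions can.

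\begin{thebibliography}{99}
\small
\bibitem{cz} H.~Chockler and U.~Zwick. Which bases admit non-trivial shrinkage of formulae? \emph{Computational Complexity} 10, 2001.

\bibitem{gap} A constant-density gap for snakes and coils in the hypercube. Preprint, arXiv:2612.22880, 2026.

\bibitem{evd} A.~A. Evdokimov. On the maximal length of a chain in the unit $n$-dimensional cube. \emph{Matematicheskie Zametki} 6, 1969.

\bibitem{gop} P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. \emph{SIAM Journal on Computing} 38, 2009.

\bibitem{horn} T.~Horiyama, S.~Mineyoshi, Y.~Okura, K.~Seto, and J.~Teruyama. The complexity of Boolean connectivity problem of $k$-Horn formulas. Preprint, arXiv:2608.19569, 2026.

\bibitem{imz} R.~Impagliazzo, R.~Meka, and D.~Zuckerman. Pseudorandomness from shrinkage. \emph{Journal of the ACM} 66, 2019.

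\bibitem{kout} E.~Koutsoupias. Improvements on Khrapchenko's theorem. \emph{Theoretical Computer Science} 116, 1993.

\bibitem{mty} K.~Makino, S.~Tamaki, and M.~Yamamoto. An exact algorithm for the Boolean connectivity problem for $k$-CNF. \emph{Theoretical Computer Science} 412, 2011.

\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{mrw} P.~B. Miltersen, J.~Radhakrishnan, and I.~Wegener. On converting CNF to DNF. \emph{Theoretical Computer Science} 347, 2005.

\bibitem{ppz} R.~Paturi, P.~Pudl\'ak, and F.~Zane. Satisfiability coding lemma. \emph{Chicago Journal of Theoretical Computer Science}, 1999.

\bibitem{post} E.~L. Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.

\bibitem{scheder} D.~Scheder. PPSZ is better than you think. \emph{TheoretiCS} 3, 2024. arXiv:2207.11071.

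\bibitem{schw} K.~W. Schwerdtfeger. The connectivity of Boolean satisfiability: Dichotomies for formulas and circuits. arXiv:1312.6679.

\bibitem{serg} I.~S. Sergeev. Formula complexity of a linear function in a $k$-ary basis. \emph{Mathematical Notes} 109, 2021.

\bibitem{taylor} T.~Taylor. Constructing longer snakes and improved asymptotic bounds in hypercubes. Preprint, arXiv:2609.27483, 2026.
\end{thebibliography}

\end{document}
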